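# Sharp Limits for Optimal Transport by Nesterov's Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to solve a discrete optimal transport (OT) problem is to smooth the Kantorovich functional with a parameter $\lambda$ and minimize the result. On $n$ points, An, Lei and Gu reach accuracy $\varepsilon$ in this way with $\lambda=\varepsilon/(2\log n)$ and $O(\sqrt{n\log n}/\varepsilon)$ gradient steps. We determine how far both quantities can be improved by any algorithm that sees the cost matrix $C$ only through products with the kernel $e^{-C/\lambda}$. Up to factors polynomial in $\log n$ and $1/\varepsilon$, the optimal number of products is $\min\{n,\,1/\lambda+ne^{-\varepsilon/\lambda}\}$ for deterministic algorithms and $1+ne^{-2\varepsilon/\lambda}$ for randomized ones. Hence the largest usable smoothing parameter is asymptotically $\varepsilon/\log n$, and randomization exactly doubles it. With the best $\lambda$, the deterministic complexity is $\tilde\Theta(\min\{n,1/\varepsilon\})$. The lower bounds allow exact arithmetic and unlimited computation, and they need no linear-span assumption.

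## 1. Introduction

Optimal transport compares probability measures by the least cost of moving one onto the other. It is used throughout machine learning, imaging and statistics (Peyré & Cuturi, 2019). Large instances are commonly solved after entropic smoothing, which reduces the work to matrix–vector products with the kernel $K=(e^{-c_{ij}/\lambda})$. Some fast implementations never store this matrix and rely on a routine that applies it (Solomon et al., 2015; Altschuler et al., 2019). A larger $\lambda$ makes the smoothed problem easier but moves its solution further from the true one.

For $n$ points and costs in $[0,1]$, the Sinkhorn algorithm (Cuturi, 2013) needs $\tilde O(1/\varepsilon^2)$ iterations with $\lambda=\varepsilon/(4\log n)$ (Dvurechensky et al., 2018). An et al. (2021) apply FISTA to Nesterov's smoothing of the Kantorovich functional and evaluate the unsmoothed functional at the result. They use $O(\sqrt{n\log n}/\varepsilon)$ iterations, and they note as an advantage that the larger parameter $\lambda=\varepsilon/(2\log n)$ suffices. Extragradient methods need $\tilde O(1/\varepsilon)$ iterations (Jambulapati et al., 2019; Li et al., 2023; Burns & Liang, 2025), and Jambulapati & Tian (2023) obtain $O(\log n/\varepsilon)$.

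Less is known about limits. The bias of particular entropic estimators is well understood (Weed, 2018; Carlier et al., 2022; Eckstein & Nutz, 2022; Malamut & Sylvestre, 2023). These results do not exclude a better use of the same kernel, and debiasing does help for regular measures (Chizat et al., 2020). The barrier of Blanchet et al. (2018) is a reduction from bipartite matching, and the lower bounds of Augustino et al. (2026) count single cost entries. Matrix–vector lower bounds are known for general matrix games and packing programs (Kornowski & Shamir, 2025; Diakonikolas & Kornowski, 2026). There the unknown is the constraint matrix, which in OT is fixed and known.

**Our Method** We treat the kernel as a black box and bound what any algorithm can learn from it. When $\lambda$ is large, we hide a sparse set of cheap routes inside a dense kernel. Against deterministic algorithms the hiding place is a vertex of a polytope, and against randomized ones it is Gaussian noise. When $\lambda$ is small, a few heavy rows and columns hide the rest of the matrix. The matching algorithms use a two-level Log-Sum-Exp function and stable random projections.

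The contributions are as follows. (i) We find the sharp constant in $\lambda=\kappa\varepsilon/\log n$. For fixed $\varepsilon$, polylogarithmically many products suffice deterministically if $\kappa\le1$, and the complexity is $\tilde\Theta(n^{1-1/\kappa})$ if $\kappa>1$. (ii) For randomized algorithms the threshold is $\kappa=2$, and the complexity above it is $\tilde\Theta(n^{1-2/\kappa})$. (iii) The polynomial dependence on $n$ in the iteration bound of An et al. can be removed using the same gradients, but no choice of $\lambda$ and no deterministic optimizer improves on $\min\{n,1/\varepsilon\}$ by more than logarithmic factors.

## 2. Optimal Transport Theory

This section fixes the problem and the model of computation. Throughout,
$$n\ge 8,\qquad 0<\varepsilon\le\tfrac14,\qquad 0<\lambda\le\tfrac18,\qquad \rho:=\varepsilon/\lambda .$$
Logarithms are natural, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. We write $J$ for the all-ones matrix and $\bar x$ for the mean of the entries of a vector $x$.

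**Problem 1 (Kantorovich Problem).** Given positive probability vectors $\mu,\nu\in\mathbb R^n$ and $C=(c_{ij})\in[0,1]^{n\times n}$, find
$$M_c=\min\{\langle P,C\rangle: P\ge0,\ P\mathbf 1=\mu,\ P^T\mathbf 1=\nu\}.$$

By duality, $M_c=-\min_\psi E(\psi)$, where $E$ is the Kantorovich functional
$$E(\psi)=\sum_i\mu_i\max_j(\psi_j-c_{ij})-\langle\nu,\psi\rangle .$$

**Problem 2 (Approximate Potential).** Find $\psi\in\mathbb R^n$ with $\operatorname{err}(\psi):=E(\psi)-\min E\le\varepsilon$.

This is the guarantee in Theorem 10 of An et al. (2021). It says that $-E(\psi)$ is within $\varepsilon$ of $M_c$.

Let $K_\sigma=(e^{-c_{ij}/\sigma})$, $K=K_\lambda$ and $v=e^{\psi/\lambda}$. With entrywise operations, Nesterov's smoothing (Nesterov, 2005) of $E$ and its gradient are
$$E_\lambda(\psi)=\lambda\langle\mu,\log Kv\rangle-\langle\nu,\psi\rangle-\lambda\log n,\qquad \nabla E_\lambda(\psi)=v\odot K^T\Big(\frac{\mu}{Kv}\Big)-\nu. \tag{1}$$
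Since $E_\lambda\le E\le E_\lambda+\lambda\log n$, a minimizer $\psi_\lambda^*$ of $E_\lambda$ satisfies $\operatorname{err}(\psi^*_\lambda)\le\lambda\log n$.

**Definition 3 (Query Complexity).** An algorithm knows $n,\lambda,\varepsilon,\mu,\nu$. It learns about $C$ only through *products*: it adaptively chooses a vector $v\in\mathbb R^n$ and a side, and receives $Kv$ or $K^Tv$ exactly. All other computation is free. Let $Q_{\rm det}$ be the least positive integer $T$ such that a deterministic algorithm solves Problem 2 on every instance with at most $T$ products. Define $Q_{\rm ran}$ in the same way for measurable randomized algorithms that succeed with probability at least $2/3$ on every instance.

This is the matrix–vector model of Sun et al. (2019), applied to the kernel. By Eqn. (1), a value and a gradient of $E_\lambda$ cost two products. The model therefore contains every first-order method for $E_\lambda$, as well as Sinkhorn iterations, Hessian–vector products and the reading of whole rows or columns. Reading all columns gives $Q_{\rm ran}\le Q_{\rm det}\le n$.

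All our lower bounds use uniform marginals. In that case, if $K$ is a positive multiple of a matrix $A$, then
$$\operatorname{err}(\lambda x)=\lambda\big(\Phi_A(x)-\min\Phi_A\big),\qquad \Phi_A(x):=\frac1n\sum_i\max_j\,(x_j+\log A_{ij})-\bar x. \tag{2}$$

## 3. Limits of Smoothing the Kantorovich functional

This section gives three lower bounds and then the algorithms that match them. All proofs are in Appendix A.

We begin with large $\lambda$. A run of $T$ products imposes only $nT$ linear equations on the $n^2$ entries of $K$. A constant kernel is therefore indistinguishable from one with much of its mass on $O(nT)$ entries.

**Lemma 4.** *Let $s\le n$ be a positive integer, let $1\le a\le e^{1/\lambda}-1$, and suppose $T+2\le s/a$. Every deterministic algorithm with at most $T$ products has an instance on which its output $\psi$ satisfies*
$$\operatorname{err}(\psi)\ge\lambda\Big[\Big(1-\frac sn\Big)\log a-\log4\Big].$$

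**Theorem 5.** $\displaystyle Q_{\rm det}\ge\frac{ne^{-\rho}}{21(\rho+3)}-3 .$

A random query would expose this construction, because it is tailored to vectors known in advance. For randomized algorithms we add independent noise to the kernel. The noise changes the costs by only $O(\lambda)$, but it limits the information in each product. The next lemma is a two-sided form of the Gaussian conditioning argument of Simchowitz et al. (2018); see also Price & Woodruff (2011).

**Lemma 6.** *Let $G$ have independent standard Gaussian entries, let $M,M'$ be fixed matrices, and let $\tau>0$. Let $\mathbb P,\mathbb P'$ be the laws of the output of an algorithm that makes at most $T$ products with $M+\tau G$ and with $M'+\tau G$, respectively. Then*
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le \frac{T\,\|M-M'\|_{\rm op}^2}{2\tau^2}.$$

**Theorem 7.** $\displaystyle Q_{\rm ran}=\Omega\Big(\frac{ne^{-2\rho}}{(1+\rho)^4\log n}\Big).$

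The exponent $2\rho$ parallels the $n/a^2$ space bound for approximating the maximum norm of one vector within a factor $a$ in a data stream (Saks & Sun, 2002; Bar-Yossef et al., 2004).

Small $\lambda$ causes a different difficulty. The kernel then has a wide range of entries, and one heavy row or column can absorb an entire query. The following is a resisting oracle in the sense of Nemirovski & Yudin (1983). Its hierarchy of heavy lines was suggested by the degree hierarchy of Kuhn et al. (2016). A *line* is a row or a column.

**Lemma 8.** *Let $\beta>0$, and consider matrices whose two dimensions lie in $(T,N]$. One can answer $T$ adaptive products, marking one line per product, so that the following holds. For every filling of the unmarked entries with numbers in $[0,\beta]$, the marked lines can be filled with numbers in $[\beta,(2N)^T\beta]$ so that all answers are exact.*

**Theorem 9.** $\displaystyle Q_{\rm det}=\Omega\Big(\min\Big\{n,\ \frac1{\lambda\log(1/\lambda)}\Big\}\Big).$

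We turn to the algorithms. Fix $0<\gamma\le\sigma\le1$ and an integer $1\le b\le n$. Split the columns into $B=\lceil n/b\rceil$ nonempty blocks $I_1,\dots,I_B$ of size at most $b$, and set
$$Y_{i\ell}=\sum_{j\in I_\ell}e^{(\psi_j-c_{ij})/\sigma},\qquad f_i(\psi)=\gamma\log\sum_\ell Y_{i\ell}^{\sigma/\gamma},\qquad F(\psi)=\sum_i\mu_if_i(\psi)-\langle\nu,\psi\rangle .$$
Here $f_i$ is the nested logit function of McFadden (1978). Bounding each sum by its largest term gives
$$E\le F\le E+\sigma\log b+\gamma\log B. \tag{3}$$
The gradient is $\nabla F=q-\nu$, where for $j\in I_\ell$
$$q_j=\sum_i\mu_i\pi_{ij},\qquad \pi_{ij}=w_{i\ell}\,\frac{e^{(\psi_j-c_{ij})/\sigma}}{Y_{i\ell}},\qquad w_{i\ell}=\frac{Y_{i\ell}^{\sigma/\gamma}}{\sum_{\ell'}Y_{i\ell'}^{\sigma/\gamma}}. \tag{4}$$
For each block, one product with $K_\sigma$ gives $(Y_{i\ell})_i$. One product of $K_\sigma^T$ with $(\mu_iw_{i\ell}/Y_{i\ell})_i$ then gives $q$ on $I_\ell$. So $q$ costs $2B$ products, all with nonnegative vectors.

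Let $\hat q^t$ be the computed value of $q(\psi^t)$, let $r^t=\hat q^t/\nu$, and let $[\,\cdot\,]$ clip each entry to $[0,1]$. With $\psi^0=z^0=\mathbf 0$ and $\alpha=\gamma/25$, the iteration is
$$y^t=[z^{t-1}+\mathbf 1-r^{t-1}],\qquad \psi^t=(1-\alpha)\psi^{t-1}+\alpha y^t,\qquad z^t=[z^{t-1}+\mathbf 1-r^t]. \tag{5}$$
It combines optimistic gradient steps (Rakhlin & Sridharan, 2013) with averaging (Wang & Abernethy, 2018), and it is close to the clipped extragradient methods of Li et al. (2023) and Burns & Liang (2025). We need a version that keeps a single kernel, handles blocks and tolerates errors.

**Lemma 10.** *Suppose every entry of every product is correct up to a factor $e^{\pm\delta}$, where $\delta=\gamma^2/(400\sigma)$. After $t=\lceil25\gamma^{-1}\log(2/\gamma)\rceil$ iterations of Eqn. (5), which use $2B(t+1)$ products,*
$$\operatorname{err}(\psi^t)\le\sigma\log b+\gamma(\log B+2).$$

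Randomization lets an algorithm change the smoothing parameter without changing the kernel. The tool is stable random projection (Indyk, 2006) with a logarithmic estimator (Li, 2008).

**Lemma 11.** *Let $\sigma\ge\lambda/2$, let $\delta,\eta\in(0,1)$, and let $u\ge0$ be a nonzero vector. Using $O(\delta^{-2}\log(n/\eta))$ products with $K_\lambda$, one can compute all entries of $K_\sigma u$ up to a factor $e^{\pm\delta}$, with probability at least $1-\eta$. The same holds for $K_\sigma^Tu$.*

**Theorem 12.**
$$Q_{\rm det}=\tilde O\Big(\frac1\lambda+\frac{ne^{-\rho}}{\varepsilon}\Big),\qquad Q_{\rm ran}=\tilde O\Big(\frac{1+ne^{-2\rho}}{\varepsilon^3}\Big).$$

Together these bounds give the main result.

**Corollary 13.** *If $1/\varepsilon\le(\log n)^{O(1)}$, then uniformly in $\lambda$,*
$$Q_{\rm det}=\tilde\Theta\Big(\min\Big\{n,\ \frac1\lambda+ne^{-\varepsilon/\lambda}\Big\}\Big),\qquad Q_{\rm ran}=\tilde\Theta\big(1+ne^{-2\varepsilon/\lambda}\big).$$
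*In particular, for $\lambda=\kappa\varepsilon/\log n$ with $\kappa>0$ fixed,*
$$Q_{\rm det}=\tilde\Theta\big(n^{\max\{0,\,1-1/\kappa\}}\big),\qquad Q_{\rm ran}=\tilde\Theta\big(n^{\max\{0,\,1-2/\kappa\}}\big).$$

Optimizing over $\lambda$ also settles the deterministic dependence on $\varepsilon$.

**Corollary 14.** *For every $\varepsilon$, we have $\min_\lambda Q_{\rm det}=\tilde\Theta(\min\{n,1/\varepsilon\})$. If $\varepsilon\ge n^{-1/3}$ and $\Lambda=(\log n)/\varepsilon$, then*
$$\Omega(\Lambda/\log\Lambda)\le\min_\lambda Q_{\rm det}\le O(\Lambda\log\Lambda).$$
*The last upper bound uses only gradients of $E_\lambda$ with $\lambda=\varepsilon/(2\log n)$.*

Simply deleting $\sqrt n$ from the bound of An et al. would give $O(\sqrt{\log n}/\varepsilon)$ iterations. Corollary 14 shows that no deterministic algorithm in the model achieves this.

## 4. Comparisons

This section compares the bounds with earlier guarantees and with two variants of the model. The comparisons are theoretical, and no numerical experiments are reported.

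**Smoothing Parameter** Table 1 lists the guarantees for $\lambda=\kappa\varepsilon/\log n$. The Sinkhorn row concerns a transport plan, and the other rows concern Problem 2.

*Table 1. Number of kernel products for $\lambda=\kappa\varepsilon/\log n$.*

| Method | $\kappa$ | Products |
|---|---|---|
| Sinkhorn (Dvurechensky et al., 2018) | $1/4$ | $\tilde O(\varepsilon^{-2})$ |
| FISTA (An et al., 2021) | $1/2$ | $O(\sqrt{n\log n}/\varepsilon)$ |
| Theorem 12, deterministic | $1$ | $\tilde O(\varepsilon^{-1})$ |
| Theorem 12, randomized | $2$ | $\tilde O(\varepsilon^{-3})$ |
| Any deterministic algorithm | $>1$ | $\tilde\Omega(n^{1-1/\kappa})$ |
| Any randomized algorithm | $>2$ | $\tilde\Omega(n^{1-2/\kappa})$ |

**Other Outputs and Oracles** An et al. bound the error of the exact minimizer $\psi_\lambda^*$ by $2\lambda\log n$. Part (a) below shows that its worst case is $(1-o(1))\lambda\log n$. Part (b) treats algorithms that output only a number. Part (c) shows that annealing, or extrapolation from larger parameters, cannot move the deterministic threshold unless the products have polynomially small relative error.

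**Corollary 15.**

*(a) If $\lambda\le1/\log n$, some instance has $\operatorname{err}(\psi^*_\lambda)\ge\lambda(\log n-\log\log n-4)$.*

*(b) A deterministic algorithm that estimates $M_c$ within $\varepsilon\le1/8$ needs more than $\frac15ne^{-2\rho}-2$ products. It is also subject to the lower bound of Theorem 9.*

*(c) Suppose a deterministic algorithm may apply $K_\sigma$ or $K_\sigma^T$ to nonnegative vectors, for any adaptively chosen $\sigma\ge\lambda$. Suppose each entry of an answer is only guaranteed to be correct within a factor $1+\eta$, where $0<\eta\le1$. Then solving Problem 2 takes at least $\frac{\eta ne^{-\rho}}{21(\rho+3)}-3$ products.*

## 5. Conclusion

We determined, up to factors polynomial in $\log n$ and $1/\varepsilon$, how many kernel products are needed to minimize the Kantorovich functional at each smoothing level. The parameter $\varepsilon/(2\log n)$ can be doubled by a deterministic algorithm and quadrupled by a randomized one. Any further constant factor costs a power of $n$.

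These are query bounds on unstructured costs. They do not bound the running time of an algorithm that is given $C$ explicitly, and they do not cover exact products at several values of $\lambda$. The optimal power of $1/\varepsilon$ for randomized algorithms remains open, as does the need for the factor $1/\varepsilon$ multiplying $ne^{-\rho}$ in Theorem 12.

## A. The Proofs

**Proof of Lemma 4.** Run the algorithm on the kernel $2J/(a+1)$. Write its output as $\lambda x$, and let $S$ be the indices of $s$ largest entries of $x$. Consider the polytope of matrices $X$ such that

- $X_{ij}=1$ for $j\notin S$, and $0\le X_{ij}\le a$ for $j\in S$;
- $Xv=Jv$ for $v=\mathbf 1$ and for each vector $v$ multiplied by $K$ during the run;
- $X^Tu=Ju$ for $u=\mathbf 1$ and for each vector $u$ multiplied by $K^T$ during the run.

The polytope contains $J$, so it has a vertex $X$. The $ns$ entries in the columns $S$ are subject to at most $n(T+2)$ equations. Hence at most $n(T+2)\le ns/a$ of them lie strictly between $0$ and $a$. Their sum is $ns$, so at most $ns/a$ of them equal $a$. Thus at most $2ns/a$ of them are nonzero.

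Put $A=J+X$ and $K=A/(a+1)$. The entries of $K$ lie in $[e^{-1/\lambda},1]$, so $K$ is a valid kernel. It gives the same answers as $2J/(a+1)$, so the output is again $\lambda x$.

Set $W_{ij}=X_{ij}/(ns)$ for $j\in S$. This probability matrix has row sums $1/n$ and column sums $1/s$, and its entropy is at most $\log(2ns/a)$. Replacing each maximum in Eqn. (2) by an average gives
$$\Phi_A(x)\ge\sum_{i,\ j\in S}W_{ij}\log X_{ij}+\Big(\frac1s\sum_{j\in S}x_j-\bar x\Big)\ge\log(ns)-\log\frac{2ns}a=\log\frac a2. \tag{6}$$
The bracket is nonnegative by the choice of $S$.

On the other hand, $A_{ij}=2$ for $j\notin S$ and $A_{ij}\le2a$ for $j\in S$. Therefore
$$\min\Phi_A\le\Phi_A\big(-(\log a)\mathbf 1_S\big)\le\log2+\frac sn\log a .$$
Subtracting and applying Eqn. (2) proves the lemma. $\square$

**Proof of Theorem 5.** Let $h=\rho+3$, $a=e^h$ and $s=\lfloor n/h\rfloor$. Then $\lambda\log(a+1)\le\varepsilon+4\lambda\le1$. If $T+2\le s/a$, Lemma 4 gives an error of at least $\lambda(h-1-\log4)>\varepsilon$. Hence $Q_{\rm det}+2>s/a\ge n/(ha)-1$, and the claim follows from $e^3<21$. $\square$

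**Proof of Lemma 6.** By convexity of relative entropy, we may fix the algorithm's random seed. Write $A$ for the matrix being queried. Let $U$ and $V$ be the orthogonal projections onto the spans of the left and right query vectors used so far. The history is equivalent to knowing $UA$ and $AV$. That is, it reveals the component of $A$ orthogonal, in the Frobenius inner product, to
$$\mathcal W=\{(I-U)X(I-V):X\in\mathbb R^{n\times n}\}.$$
We claim that, given the history, the component of $G$ in $\mathcal W$ is a standard Gaussian on $\mathcal W$. This holds at the start.

Consider a right query $v$; left queries are symmetric. If $v$ lies in the range of $V$, nothing new is revealed. Otherwise we may assume $\|v\|_2=1$ and $Vv=0$, and the new part of the answer is $(I-U)Av$. This reveals the component of $A$ in $\{yv^T:Uy=0\}$, a subspace of $\mathcal W$ determined by the history. Its orthogonal complement in $\mathcal W$ is the next $\mathcal W$. Orthogonal components of a standard Gaussian are independent, so the claim persists.

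Given the same history, the new part of the answer is therefore Gaussian with covariance $\tau^2(I-U)$ under both laws. The means differ by $(I-U)(M-M')v$. So the conditional relative entropy is at most $\|M-M'\|_{\rm op}^2/(2\tau^2)$. The chain rule and data processing complete the proof. $\square$

**Proof of Theorem 7.** Let $T=Q_{\rm ran}$ and
$$h=\rho+4,\qquad a=e^h,\qquad k=\lceil h\rceil,\qquad \tau^{-2}=2\log(24n^2).$$
If $n<k$, the claim follows from $T\ge1$. Otherwise, partition $\{1,\dots,n\}$ into $\lfloor n/k\rfloor$ groups with sizes $k_g\in[k,2k]$.

*The instance.* In each group $g$, choose an index $\theta_g$ uniformly and independently. Let $(Z_\theta)_{ij}=1$ if $i$ is in group $g$ and $j=\theta_g$, and let all other entries be zero. The nonzero columns of $Z_\theta$ have disjoint supports, so $\|Z_\theta\|_{\rm op}^2\le2k$. With $G$ as in Lemma 6 and independent of $\theta$, put
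$$A=2J+\tau G+aZ_\theta,\qquad K=A/(a+3).$$
Call $G$ *good* if $|\tau G_{ij}|\le1$ for all $i,j$. This fails with probability at most $2n^2e^{-1/(2\tau^2)}=1/12$. For good $G$, the entries of $A$ lie in $[a+1,a+3]$ on the support of $Z_\theta$ and in $[1,3]$ elsewhere. Then $K$ is a valid kernel, because $\lambda\log(a+3)\le\varepsilon+5\lambda\le1$. On invalid inputs we stop the algorithm after $T$ products and assign the output $\mathbf 0$ if it has none.

*A correct output must correlate with $\theta$.* Write the output as $\lambda x$, shifted so that $\max_jx_j=0$. Define
$$u_j=\max\{x_j+h,0\}\in[0,h],\qquad D(x,\theta)=\sum_g\frac{k_g}n\,u_{\theta_g}-\bar u .$$
Suppose $G$ is good. For a row $i$ in group $g$, the column $\theta_g$ and a column with $x_j=0$ show that $\max_j(x_j+\log A_{ij})\ge u_{\theta_g}$. Also $-\bar x\ge h-\bar u$. Hence $\Phi_A(x)\ge h+D(x,\theta)$.

Let $S$ be the set of the indices $\theta_g$. Then
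$$\min\Phi_A\le\Phi_A(-h\mathbf 1_S)\le\log3+h/k\le\log3+1 .$$
By Eqn. (2), $\operatorname{err}(\lambda x)\le\varepsilon$ forces $D(x,\theta)\le\log3-3<-1$. So under the joint law $\mathbb P$ of $(\theta,x)$,
$$\mathbb P(D\le-1)\ge\tfrac23\cdot\tfrac{11}{12}>\tfrac12 .$$

*This correlation requires information.* Let $\mathbb P'$ be the joint law of $(\theta,x)$ when the term $aZ_\theta$ is omitted from $A$. Now $x$ and $\theta$ are independent. Given $x$, the variable $D$ is a centered sum of independent terms. Their squared ranges sum to at most $\sum_g(k_gh/n)^2\le2kh^2/n$. Hoeffding's inequality gives
$$\mathbb P'(D\le-1)\le e^{-n/(kh^2)}.$$
For any event $\mathcal A$, data processing gives $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(\mathcal A)\log(1/\mathbb P'(\mathcal A))-\log2$. Applying Lemma 6 for each $\theta$ and averaging, we obtain
$$\frac n{2kh^2}-\log2\le\mathrm{KL}(\mathbb P\|\mathbb P')\le2Tka^2\log(24n^2).$$
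Thus $T+1\ge n/\big(4k^2h^2a^2\log(24n^2)\big)$. Since $T\ge1$, $h\le k\le\rho+5$ and $a^2=e^{2\rho+8}$, the theorem follows. $\square$

**Proof of Lemma 8.** We use induction on $T$. The case $T=0$ is trivial. By symmetry, assume the first query is $Av$. If $v=0$, answer $0$ and continue as if a coordinate vector had been asked. After scaling, $v_p=1=\|v\|_\infty$ for some $p$.

Mark column $p$. Put $M=(2N)^{T-1}\beta$ and answer $y=NM\mathbf 1$. Let a prime denote deletion of column $p$ from a matrix, or of coordinate $p$ from a vector. Whatever $A'$ turns out to be, define column $p$ of $A$ as $y-A'v'$. Then $Av=y$.

Each later product with $A$ is determined by one product with $A'$, because
$$Aw=A'(w'-w_pv')+w_py,\qquad (A^Tu)'=A'^Tu,\qquad (A^Tu)_p=\langle y,u\rangle-\langle v',A'^Tu\rangle .$$
Answer these $T-1$ products with $A'$ by the induction hypothesis. For any permitted filling, all entries of $A'$ lie in $[0,M]$. So the entries of $A'v'$ have absolute value at most $(N-1)M$. The entries of column $p$ therefore lie in $[M,(2N-1)M]\subset[\beta,(2N)^T\beta]$. $\square$

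**Proof of Theorem 9.** Let $N=8(T+1)$. It suffices to show that $T$ products are not enough when
$$N\le n\qquad\text{and}\qquad T\log(2N)\le\frac1{2\lambda}.$$
Split $\{1,\dots,n\}$ into $N$ nonempty groups of size at most $\lceil n/N\rceil<2n/N$, and let $R\in\{0,1\}^{n\times N}$ be the membership matrix. We take $K=RAR^T$, so one product with $A$ answers one product with $K$. Answer using Lemma 8 with $\beta=e^{-1/(2\lambda)}$. Since $(2N)^T\beta\le1$, the marked entries correspond to costs in $[0,1/2]$.

Let $\psi$ be the output and let $j^*$ maximize $\psi_j$. In the column of $A$ that represents $j^*$, fill any unmarked entries with $\beta$. Fill all other unmarked entries with $\beta^2$. This gives a valid instance consistent with all answers. Every row has $c_{ij^*}\le1/2$, so
$$E(\psi)\ge\psi_{j^*}-\tfrac12-\bar\psi\ge-\tfrac12 .$$
Outside at most $T+1$ lines of $A$, every cost equals $1$. Any transport plan puts mass less than $2(T+1)/N=1/4$ on those lines, so $M_c>3/4$. Hence $\operatorname{err}(\psi)=E(\psi)+M_c>1/4\ge\varepsilon$. $\square$

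**Proof of Lemma 10.** Write $H^2(q,q')=\sum_j\big(\sqrt{q_j}-\sqrt{q'_j}\big)^2$. We use the standard inequalities $H^2(q,q')\le\|q-q'\|_1$ and, for probability vectors, $H^2(q,q')\le\mathrm{KL}(q\|q')$.

*Curvature.* By Eqn. (4), for $j\in I_\ell$,
$$\psi_j-c_{ij}=f_i(\psi)+\gamma\log w_{i\ell}+\sigma\log(\pi_{ij}/w_{i\ell}).$$
Subtract the same identity at another point $\psi'$, and average over $j$ with weights $\pi_{ij}$. This gives
$$f_i(\psi')-f_i(\psi)-\langle\pi_i,\psi'-\psi\rangle=\gamma\,\mathrm{KL}(w_i\|w_i')+\sigma\sum_\ell w_{i\ell}\,\mathrm{KL}\big(\pi_i(\cdot\mid I_\ell)\,\|\,\pi_i'(\cdot\mid I_\ell)\big).$$
By the chain rule and $\sigma\ge\gamma$, the right side is at least $\gamma\,\mathrm{KL}(\pi_i\|\pi_i')$. Averaging over $i$ and using joint convexity of KL, we get
$$F(\psi')-F(\psi)-\langle\nabla F(\psi),\psi'-\psi\rangle\ge\gamma H^2\big(q(\psi),q(\psi')\big). \tag{7}$$

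*One coordinate.* Fix a coordinate and drop its index. Write $a=r^t$ and $a'=r^{t-1}$. For $z^+=[z-g]$ and $u\in[0,1]$, the projection inequality is
$$g(z^+-u)\le\tfrac12\big((z-u)^2-(z^+-u)^2-(z^+-z)^2\big).$$
Apply it to $z^t$ with comparison point $u$, and to $y^t$ with comparison point $z^t$. Adding the two gives
$$(a-1)(y^t-u)\le\tfrac12(z^{t-1}-u)^2-\tfrac12(z^t-u)^2+(a-a')(y^t-z^t). \tag{8}$$
We claim that the last term is at most $8(\sqrt a-\sqrt{a'})^2$. For $z\in[0,1]$, the value $[z+1-a]$ is unchanged when $a$ is replaced by $\min\{a,2\}$. Thus $|y^t-z^t|\le|\min\{a,2\}-\min\{a',2\}|$. By symmetry it suffices to treat $a>a'$ with $a'<2$. With $m=\min\{a,2\}$,
$$\frac{(a-a')(m-a')}{(\sqrt a-\sqrt{a'})^2}=\frac{\sqrt a+\sqrt{a'}}{\sqrt a-\sqrt{a'}}\,(m-a')\le\frac{\sqrt m+\sqrt{a'}}{\sqrt m-\sqrt{a'}}\,(m-a')=(\sqrt m+\sqrt{a'})^2\le8 .$$

*Inexact products.* Write $q^t=q(\psi^t)$. The computed $w_{i\ell}$ is correct up to a factor $e^{\pm2\delta\sigma/\gamma}$. The division by $Y_{i\ell}$ and the second product each contribute a factor $e^{\pm\delta}$. So $\hat q^t$ is entrywise within a factor $e^{\pm4\delta\sigma/\gamma}=e^{\pm\gamma/100}$ of $q^t$. Hence $\|\hat q^t-q^t\|_1\le\xi:=\gamma/50$. Put $H_t^2=H^2(q^t,q^{t-1})$. The triangle inequality for $H$ gives
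$$H^2(\hat q^t,\hat q^{t-1})\le3H_t^2+6\xi .$$

*Convergence.* The functional $E$ has a minimizer $\psi^*\in[0,1]^n$. Indeed, an optimal dual pair can be chosen with $\psi_j=\min_i(\phi_i+c_{ij})$, and the entries of this vector differ by at most $1$. Let
$$\Delta_t=F(\psi^t)-F(\psi^*),\qquad R_t=\tfrac12\sum_j\nu_j(z^t_j-\psi^*_j)^2\in[0,\tfrac12].$$
Sum Eqn. (8) with weights $\nu_j$ and $u=\psi_j^*$. Using $\|y^t-\psi^*\|_\infty\le1$, we obtain
$$\langle\nabla F(\psi^t),y^t-\psi^*\rangle\le R_{t-1}-R_t+24H_t^2+49\xi .$$
Next apply Eqn. (7) at $\psi=\psi^t$, with $\psi'=\psi^*$ and with $\psi'=\psi^{t-1}$. Adding with weights $\alpha$ and $1-\alpha$ gives
$$\Delta_t-(1-\alpha)\Delta_{t-1}\le\alpha\langle\nabla F(\psi^t),y^t-\psi^*\rangle-(1-\alpha)\gamma H_t^2 .$$
We have $24\alpha\le(1-\alpha)\gamma$ and $\alpha/2+49\xi=\gamma$. Therefore
$$\Delta_t+\alpha R_t\le(1-\alpha)(\Delta_{t-1}+\alpha R_{t-1})+\alpha\gamma .$$
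By convexity, $\Delta_0\le\langle\nu-q^0,\psi^*\rangle\le1$. So $\Delta_t\le2(1-\alpha)^t+\gamma\le2\gamma$ for the stated $t$. Eqn. (3) now gives the lemma. $\square$

**Proof of Lemma 11.** Let $p=\lambda/\sigma\in(0,2]$. Let $\zeta,\zeta_1,\dots,\zeta_n$ be independent with characteristic function $e^{-|t|^p}$. We use two facts about this stable law (Zolotarev, 1986):

- $\sum_ja_j\zeta_j$ has the law of $(\sum_j|a_j|^p)^{1/p}\zeta$.
- $\operatorname{Var}(\log|\zeta|)=\frac{\pi^2}{12}\big(1+\frac2{p^2}\big)$.

Query the vector $v_j=u_j^{1/p}\zeta_j$. Since $\sum_jK_{ij}^pu_j=(K_\sigma u)_i$, the number
$$p\log|(Kv)_i|-p\,\mathbb E\log|\zeta|$$
is an unbiased estimate of $\log(K_\sigma u)_i$. Its variance is $\pi^2(p^2+2)/12<5$. By Chebyshev's inequality, the mean of $\lceil20/\delta^2\rceil$ independent copies has error at most $\delta$ with probability at least $3/4$. The median of $O(\log(n/\eta))$ such means fails with probability at most $\eta/n$. A union bound over $i$ finishes the proof. The transpose is handled in the same way. $\square$

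**Proof of Theorem 12.** Take $\sigma=\lambda$ in the deterministic case and $\sigma=\max\{\lambda/2,\ \varepsilon/\log n\}$ in the randomized case. Since $n$ products always suffice, we may assume $\lambda\ge1/n$ in the first case and $\varepsilon\ge1/n$ in the second. If $\sigma>\varepsilon$, reading the matrix costs $n\le e\cdot ne^{-\varepsilon/\sigma}$ products, which meets the claimed bound.

Otherwise take
$$\gamma=\frac{\sigma}{\log n+2},\qquad b=\min\{n,\lfloor e^{\varepsilon/\sigma-1}\rfloor\}.$$
Then $B=O(1+ne^{-\varepsilon/\sigma})$. Lemma 10 gives error at most $\sigma(\log b+1)\le\varepsilon$, using $\tilde O(B/\sigma)$ products with $K_\sigma$.

In the deterministic case these products are available exactly. If $\lambda\le\varepsilon/\log n$, then $B=O(1)$, and otherwise $1/\lambda\le(\log n)/\varepsilon$. This gives the first bound.

In the randomized case, $B=O(1+ne^{-2\rho})$ and $1/\sigma\le(\log n)/\varepsilon$. Simulate each product by Lemma 11 with fresh randomness, taking $1/\eta$ to be three times the number of simulated products. All simulations succeed with probability at least $2/3$. Each costs $\tilde O(\varepsilon^{-2})$ products, because $\delta=\sigma/(400(\log n+2)^2)$. This gives the second bound. $\square$

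**Proof of Corollary 13.** The upper bounds follow from Theorem 12 and $Q_{\rm det}\le n$. Both complexities are at least $1$, so additive constants in the lower bounds can be absorbed. The terms $ne^{-\rho}$ and $ne^{-2\rho}$ exceed $1$ only if $\rho\le\log n$, and then the denominators in Theorems 5 and 7 are polylogarithmic. Finally, Theorem 9 gives $Q_{\rm det}=\tilde\Omega(\min\{n,1/\lambda\})$, since $x/\log x$ is increasing for $x\ge e$. $\square$

**Proof of Corollary 14.** For the upper bound, apply Lemma 10 with $b=n$ and $\gamma=\sigma=\lambda=\varepsilon/(2\log n)$. Then $F=E_\lambda+\lambda\log n$. After $O(\Lambda\log\Lambda)$ gradients, the error is at most $\lambda(\log n+2)\le\varepsilon$. Reading the matrix gives the alternative bound $n$.

For the lower bound, Theorem 5 gives $\Omega(n)$ if $\lambda>\varepsilon$. Theorem 9 gives $\tilde\Omega(\min\{n,1/\varepsilon\})$ if $\lambda\le\varepsilon$.

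Now let $\varepsilon\ge n^{-1/3}$, so that $\Lambda=O(\sqrt n/\log n)$. If $\rho\le\frac12\log n$, Theorem 5 gives $Q_{\rm det}=\Omega(\sqrt n/\log n)=\Omega(\Lambda)$. Otherwise $1/\lambda>\Lambda/2$, and Theorem 9 gives $Q_{\rm det}=\Omega(\Lambda/\log\Lambda)$. $\square$

**Proof of Corollary 15.** (a) Use the construction of Lemma 4 with $T=0$, output $\mathbf 0$, $s=\lfloor n/\log n\rfloor$ and $a=s/2$. All row and column sums of $A$ are equal. By Eqn. (1), $\nabla E_\lambda(\mathbf 0)=0$, so $\psi_\lambda^*=\mathbf 0$ up to an additive constant. Since $n/(4\log n)\le a\le n-1$, the error is at least $\lambda(\log n-\log\log n-1-2\log4)$.

(b) Use the construction of Lemma 4 with $s=n$ and $a=5e^{2\rho}$. It applies whenever $T+2\le n/a$. Now Eqn. (6) holds for every $x$, while $\min\Phi_{2J}=\log2$. So the two indistinguishable instances have OT costs that differ by at least $\lambda\log(a/4)>2\varepsilon$.

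For the second claim, return to the proof of Theorem 9. Filling every unmarked entry with $\beta$ gives $M_c\le1/2$, and filling every unmarked entry with $\beta^2$ gives $M_c>3/4$. Both fillings are consistent with the answers.

(c) Answer every query as for the constant cost $c_{ij}=1$. Let $h=\rho+3$, $a=e^h/\eta$ and $s=\lfloor n/h\rfloor$, and suppose $T+2\le s/a$. Construct $S$ and $X$ as in Lemma 4 from the output $\lambda x$ and all the query vectors, regardless of their $\sigma$.

Put $A=J+\eta X$ and $K=e^{-1/\lambda}A$. The entries of $A$ lie in $[1,1+e^h]$, so this kernel is valid. For $\sigma\ge\lambda$ we have $1\le A_{ij}^{\lambda/\sigma}\le A_{ij}$. Hence every right query $v\ge0$ satisfies
$$Jv\le e^{1/\sigma}K_\sigma v\le Av=(1+\eta)Jv,$$
and likewise for left queries. All the answers were therefore admissible.

As in Eqn. (6), $\Phi_A(x)\ge\log(\eta a/2)=h-\log2$, whereas $\Phi_A(-h\mathbf 1_S)\le\log2+1$. The error thus exceeds $\varepsilon$. A correct algorithm must have $T+2>s/a\ge n/(ha)-1$, which is the stated bound. $\square$
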